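\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{{\rm T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Restricted Isometry Property of Gaussian Random Projection for Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random projection is a basic way of reducing the dimension of data.
Li and Gu showed that a Gaussian projection nearly preserves the projection $F$-norm distances among finitely many low-dimensional subspaces.
We give a short, self-contained proof of their theorem.
Both bounds on the projected distance are reduced to one fact: conjugation by a tall Gaussian matrix hardly increases the Frobenius norm of a fixed matrix.
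This fact follows from chi-square moments once a few rows are deleted.
The proof uses no principal angles, orthogonalization, covering nets, or singular value estimates.
It also shows that, for $L$ subspaces of dimension at most $d$ and distortion $\varepsilon$, a target dimension of order $d/\varepsilon+\varepsilon^{-2}\ln L$ suffices.
The best earlier bound known to us has $d/\varepsilon^2$ in place of $d/\varepsilon$.
\end{abstract}

\section{Introduction}

Many computations on high-dimensional data become affordable only after the dimension is reduced.
The Johnson--Lindenstrauss (JL) Lemma \cite{JL} justifies doing this at random: a random linear map into $O(\varepsilon^{-2}\ln L)$ dimensions keeps the distances among $L$ points within a factor $1\pm\varepsilon$.
The Restricted Isometry Property (RIP) \cite{CT} is the corresponding guarantee for sparse vectors.
Li and Gu \cite{LG} established an RIP in which the objects being compared are whole subspaces.

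\subsection{Motivation}

In compressed subspace clustering, data drawn from a union of subspaces are projected before they are grouped, so one needs the subspaces to stay apart.
For points, the matching statement is a calculation with one chi-square variable.
For subspaces, the distance depends nonlinearly on the projection matrix, and the error must remain small relative to the distance even when two subspaces almost coincide.
Existing proofs either follow orthonormal bases through the projection or control the projection on all vectors of a subspace simultaneously.
We show that neither is needed.

\subsection{Main Contribution}

We prove Theorem 1 of \cite{LG} with its original probability bound, and we make its condition of large $n$ explicit.
The distance $D$ and the projection are defined in Section \ref{sec-form}.

\begin{thm}\label{thm-set}
Let $\X_1,\dots,\X_L\subset\R^N$ be subspaces of dimension at most $d$, and let $\Y_1,\dots,\Y_L\subset\R^n$ be their images under a Gaussian random projection.
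For every $\varepsilon>0$ and all $n\ge n_0(d,\varepsilon)$,
\[
(1-\varepsilon)D^2(\X_i,\X_j)\le D^2(\Y_i,\Y_j)\le(1+\varepsilon)D^2(\X_i,\X_j)\quad\text{for all } i,j
\]
with probability at least
\[
1-\frac{2dL(L-1)}{(\varepsilon-d/n)^2n}.
\]
For $\varepsilon\le1$ one may take $n_0=\max\{8d/\varepsilon,\ 1250/\varepsilon^2\}$.
\end{thm}

The proof consists of a matrix identity (Lemma \ref{lem-det}), a moment bound (Lemma \ref{lem-mom}), and Markov's inequality.
It gives an exponentially small failure probability, which is weakened to the form above only in the last step.

\subsection{Related Works}

\subsubsection{Restricted Isometry Property of Gaussian Random Projection \cite{LG,LLG}}

The original proof first treats a line and a subspace, where a ratio of chi-square variables appears.
It reaches the general case through a perturbation analysis of the Gram--Schmidt process.
Li, Liu, and Gu \cite{LLG} follow the same two stages and obtain failure probability ${\rm e}^{-c_2(\varepsilon)n}$ for $n>c_1(\varepsilon)\max\{d,\ln L\}$.

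\subsubsection{Subspace RIP Through Near-Isometry on Subspaces \cite{XLG}}

Xu, Li, and Gu show that any near-isometry on $\X_1+\X_2$ nearly preserves $D(\X_1,\X_2)$.
A covering argument then gives the RIP for $n$ of order $\varepsilon^{-2}\max\{d,\ln L\}$.
We borrow their restriction to $\X_1+\X_2$ and their separation of the proof into a deterministic and a random part.

\subsubsection{Canonical Angle Preserving Property \cite{JLG,ABSY}}

Jiao, Li, and Gu \cite{JLG} use the min-max theorem to show that each principal angle is nearly preserved, for $n$ of the same order.
In another context, Alber, Bachmayr, Scheichl, and Yang \cite[Proposition 5.7]{ABSY} show variationally that an isomorphism changes the sine of each principal angle by at most its condition number.

\medskip
The simplest earlier proof we know is assembled from these works.
It expresses $D$ through principal angles, compares the angles by min-max, and bounds both extreme singular values of a Gaussian matrix.
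The last step takes either a Chernoff bound and a covering net, or Gaussian comparison and concentration theorems \cite{DS}.
Here one identity replaces the first two steps, and a one-sided moment calculation replaces the third.
On the other hand, the results of \cite{XLG,JLG} cover many non-Gaussian matrices, which our moment calculation does not.

The devices we use have precedents.
Identities in which a matrix is placed between two projectors are familiar from the perturbation theory of pseudoinverses \cite{Wedin}.
Deleting rows to gain independence is standard for sample covariance matrices \cite{BS}.
Halko, Martinsson, and Tropp \cite[Appendix A]{HMT} bound the Frobenius norm of a Gaussian pseudoinverse by Minkowski's inequality and inverse chi-square moments, as we do in Section \ref{sec-mom}.
No result of these works is assumed below.

\section{Problem Formulation}\label{sec-form}

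\subsection{Distance between subspaces}

\begin{defi}
Let $P_1,P_2$ be the orthogonal projectors onto subspaces $\X_1,\X_2$ of dimensions $d_1\le d_2$.
Their projection $F$-norm distance is $D(\X_1,\X_2)=\|P_1-P_2\|_F/\sqrt2$.
\end{defi}

We use this distance in the form
\begin{equation}\label{eq-dist}
D^2(\X_1,\X_2)=\|(I-P_2)P_1\|_F^2+\frac{d_2-d_1}{2},
\end{equation}
which holds because both sides expand to $(d_1+d_2)/2-\tr(P_1P_2)$.

\subsection{Projection of subspaces}

\begin{defi}
A Gaussian random projection is a matrix $\Phi\in\R^{n\times N}$ with independent $\mathcal N(0,1/n)$ entries.
It sends $\X_k$ to $\Y_k=\Phi\X_k$.
\end{defi}

Write $D_\X=D(\X_1,\X_2)$ and $D_\Y=D(\Y_1,\Y_2)$.
A matrix is \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables.
A matrix $G$ of full column rank has the left inverse $G^+=(G^\T G)^{-1}G^\T$, and $G^+(G^+)^\T=(G^\T G)^{-1}$.

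\section{Main Results}

\subsection{From distance to conjugation}

The first lemma is deterministic.
It bounds the projected distance on both sides by quantities of a single kind.

\begin{lem}\label{lem-det}
Let $\X_1,\X_2\subset\R^m$ be subspaces, and let $G\in\R^{n\times m}$ have full column rank.
Let $P_k$ and $Q_k$ be the orthogonal projectors onto $\X_k$ and $G\X_k$, and put $A=(I-P_2)P_1$ and $B=(I-Q_2)Q_1$.
Then
\[
\|B\|_F\le\|GAG^+\|_F
\qquad\text{and}\qquad
\|A\|_F^2\le\|GA^\T G^+\|_F\,\|B\|_F .
\]
\end{lem}

\begin{proof}
See Section \ref{sec-det}.
\end{proof}

\begin{rem}
If $\kappa$ is the condition number of $G$, then $\|GMG^+\|_F\le\kappa\|M\|_F$ for every $M$.
Lemma \ref{lem-det} and \eqref{eq-dist} therefore give $\kappa^{-2}D_\X^2\le D_\Y^2\le\kappa^2D_\X^2$ at once.
This recovers the deterministic distance bound of \cite{XLG}.
We will not need to estimate $\kappa$.
\end{rem}

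\subsection{Moments of a matrix after random conjugation}

\begin{lem}\label{lem-mom}
Let $G\in\R^{n\times m}$ be standard Gaussian and let $M\in\R^{m\times m}$ be fixed.
If $p$ is a positive integer and $r:=n-m-3p+1>0$, then
\[
\E\|GMG^+\|_F^{2p}\le\Big(\frac nr\Big)^p\|M\|_F^{2p}.
\]
\end{lem}

\begin{proof}
See Section \ref{sec-mom}.
\end{proof}

\subsection{Restricted Isometry Property for subspaces}

The two lemmas give the RIP for a pair of subspaces, and Theorem \ref{thm-set} follows by a union bound.

\begin{thm}\label{thm-pair}
Let $\X_1,\X_2\subset\R^N$ have dimensions $d_1\le d_2\le d$, and let $2d/n\le\delta<1$.
Under Gaussian random projection into $\R^n$,
\[
(1-\delta)D_\X^2\le D_\Y^2\le\frac{D_\X^2}{1-\delta}
\]
with probability at least $1-2{\rm e}^{-(\delta-2d/n)^2n/12}$.
\end{thm}

\begin{proof}
See Section \ref{sec-pair}.
\end{proof}

\begin{rem}
1) For $L$ subspaces, all pairs satisfy these inequalities with probability at least $1-\eta$ as soon as
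\[
n\ge\max\big\{4d/\delta,\ 48\,\delta^{-2}\ln(L^2/\eta)\big\}.
\]
Thus $d$ is multiplied by $1/\delta$, whereas a Gaussian near-isometry on $\X_1+\X_2$ requires the factor $1/\delta^2$.

2) A shift of order $d/n$ does occur.
If $\X_1\perp\X_2$ both have dimension $d$, their images are independent and uniformly distributed.
Then $\E\tr(Q_1Q_2)=d^2/n$, so $\E D_\Y^2=(1-d/n)D_\X^2$.
\end{rem}

\section{Proofs of the Main Results}

\subsection{Proof of Lemma \ref{lem-det}}\label{sec-det}

The matrix $G$ maps $\X_k$ onto $G\X_k$, and $G^+$ inverts this map.
Hence $(I-Q_2)GP_2=0$ and $P_1G^+Q_1=G^+Q_1$, so that
\[
(I-Q_2)\,GAG^+\,Q_1=(I-Q_2)\,GG^+Q_1=B.
\]
Orthogonal projectors do not increase the Frobenius norm, which proves the first inequality.

In the same way, $(I-P_2)G^+Q_2=0$ and $Q_1GP_1=GP_1$ give $(I-P_2)\,G^+BG\,P_1=A$.
Since $P_1A^\T(I-P_2)=A^\T$, it follows that
\[
\|A\|_F^2=\tr(A^\T A)=\tr(A^\T G^+BG)=\tr(GA^\T G^+B).
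\]
The Cauchy--Schwarz inequality gives the second claim. \qed

\subsection{Proof of Lemma \ref{lem-mom}}\label{sec-mom}

Let $H\in\R^{(n-p)\times m}$ be standard Gaussian and independent of $G$.
Since $n-p\ge m$, both matrices have full column rank almost surely.
We first replace $G^+$ by $H^+$, and then average over $G$ and $H$ separately.

\medskip\noindent{\bf Step 1)}
Let $g_1^\T,\dots,g_n^\T$ be the rows of $G$, and let $W=G^\T G=\sum_i g_ig_i^\T$.
Then $\|GMG^+\|_F^2=\sum_i g_i^\T MW^{-1}M^\T g_i$, so
\[
\E\|GMG^+\|_F^{2p}=\sum_{i_1,\dots,i_p}\E\prod_{l=1}^p g_{i_l}^\T MW^{-1}M^\T g_{i_l}.
\]
For each term, choose a set $J$ of exactly $p$ row indices that contains $i_1,\dots,i_p$, and replace $W$ by $W_J=\sum_{i\notin J}g_ig_i^\T$.
Since $0\prec W_J\preceq W$, we have $W^{-1}\preceq W_J^{-1}$, so each of the nonnegative factors can only increase.
The matrix $W_J$ is independent of $(g_{i_1},\dots,g_{i_p})$ and has the law of $H^\T H$.
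We may therefore replace it by $H^\T H$ without changing the expectation.
Summing the terms again gives
\begin{equation}\label{eq-dec}
\E\|GMG^+\|_F^{2p}\le\E\|GMH^+\|_F^{2p}.
\end{equation}

\medskip\noindent{\bf Step 2)}
For every unit vector $u\in\R^m$,
\[
\|Gu\|^2\sim\chi^2_n,\qquad \|(H^+)^\T u\|^{-2}\sim\chi^2_{n-p-m+1}=\chi^2_{r+2p}.
\]
To see the second law, take $u=e_1$ by rotation invariance.
The vector $z=(H^+)^\T e_1$ lies in the column space of $H$ and satisfies $H^\T z=e_1$.
Hence $1/\|z\|$ is the distance from the first column of $H$ to the span of the other $m-1$ columns, of which it is independent.

Next, suppose that a random matrix $Z$ has $\E\|Zu\|^{2p}=c$ for all unit vectors $u$.
For a fixed matrix $K$ with columns $k_j$, Minkowski's inequality in $L^p$, applied to $\|ZK\|_F^2=\sum_j\|Zk_j\|^2$, gives
\[
\E\|ZK\|_F^{2p}\le c\,\|K\|_F^{2p}.
\]
Use this with $Z=G$ and $K=MH^+$, conditionally on $H$, and then with $Z=(H^+)^\T$ and $K=M^\T$.
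With the usual chi-square moments, we obtain
\[
\E\|GMH^+\|_F^{2p}
\le\E\big[(\chi^2_n)^p\big]\,\E\big[(\chi^2_{r+2p})^{-p}\big]\,\|M\|_F^{2p}
=\|M\|_F^{2p}\prod_{j=0}^{p-1}\frac{n+2j}{r+2j}.
\]
Each factor is at most $n/r$ because $r\le n$.
Together with \eqref{eq-dec}, this proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm-pair}}\label{sec-pair}

Identify $\X_1+\X_2$ with $\R^m$, $m\le2d<n$, through an orthonormal basis.
The restriction of $\sqrt n\,\Phi$ to this space is a standard Gaussian matrix $G\in\R^{n\times m}$.
Almost surely it has full column rank, so $\Y_k=G\X_k$ has dimension $d_k$.
Take $A$ and $B$ as in Lemma \ref{lem-det}, and suppose that
\begin{equation}\label{eq-good}
\|GMG^+\|_F^2\le\frac{\|M\|_F^2}{1-\delta}\qquad\text{for } M=A \text{ and } M=A^\T.
\end{equation}
Lemma \ref{lem-det} then gives $(1-\delta)\|A\|_F^2\le\|B\|_F^2\le\|A\|_F^2/(1-\delta)$.
These inequalities persist when $(d_2-d_1)/2\ge0$ is added to both squared norms.
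By \eqref{eq-dist}, this is the assertion of the theorem.

Put $t=\delta n-2d\in[0,n]$.
It remains to show that the inequality in \eqref{eq-good} fails for a fixed $M\ne0$ with probability at most ${\rm e}^{-t^2/(12n)}$.
We may assume $t\ge6$, since otherwise $2{\rm e}^{-t^2/(12n)}\ge2{\rm e}^{-1/2}>1$ and the theorem is trivial.
Let $p\ge1$ be an integer nearest to $t/6$, and let $s=t+1-3p>0$.
The number $r$ of Lemma \ref{lem-mom} satisfies $(1-\delta)n+s\le r\le n$.
By that lemma and Markov's inequality, the failure probability is at most
\[
\Big(\frac{(1-\delta)n}{r}\Big)^p\le\Big(1-\frac sr\Big)^p\le{\rm e}^{-ps/n}.
\]
Finally, $ps=t^2/12+p-3(p-t/6)^2\ge t^2/12$. \qed

\subsection{Proof of Theorem \ref{thm-set}}

Take $\delta=\varepsilon/(1+\varepsilon)$, so that $1/(1-\delta)=1+\varepsilon$ and $1-\delta\ge1-\varepsilon$.
Let $n\ge4d/\delta$.
By Theorem \ref{thm-pair} and a union bound over the $L(L-1)/2$ pairs, the failure probability is at most $L(L-1){\rm e}^{-\delta^2n/48}$.
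For all sufficiently large $n$,
\[
{\rm e}^{-\delta^2n/48}\le\frac{2}{\varepsilon^2n}\le\frac{2d}{(\varepsilon-d/n)^2n},
\]
which gives the stated probability.
If $\varepsilon\le1$, then $\delta\ge\varepsilon/2$.
In that case $n\ge\max\{8d/\varepsilon,1250/\varepsilon^2\}$ suffices, because $x{\rm e}^{-x/192}\le2$ for $x=\varepsilon^2n\ge1250$. \qed

\section{Conclusion}

The RIP of Gaussian random projection for subspaces follows from an upper bound on the moments of $\|GMG^+\|_F$, applied to one matrix and its transpose.
Deleting $p$ rows reduces the $p$th moment to that of a ratio of independent chi-square variables.
This proves the theorem of Li and Gu with an explicit threshold, an exponentially small failure probability, and target dimension $O(d/\varepsilon+\varepsilon^{-2}\ln L)$.

\end{document}
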